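# A CONSTRAINED RISK INEQUALITY FOR LISTS OF ESTIMATES, WITH APPLICATIONS TO ADAPTATION

Claude

*Autonomous unpublished manuscript*

A procedure reports $m$ numbers and is charged the squared error of the best one. We prove an $(m+1)$-point risk inequality for such lists, which contains the inequality of Brown and Low as the case $m=1$. For a linear functional in Gaussian noise, over finitely many convex classes with a common point, it determines the attainable risks up to a factor depending only on $m$ and the number of classes. For estimating a function at a point over a fixed finite set of more than $m$ Hölder orders, the adaptation penalty $\ln n$ can be replaced by the $m$-fold iterated logarithm, and by nothing of smaller order. In white noise, for $m\ge2$ and orders at most 1, we also find the exact constants for finite sets and for intervals of orders.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

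*Key words and phrases.* Adaptive estimation, constrained risk inequality, list estimation, iterated logarithm, linear functional, white noise model.

## 1. Introduction.

If a function of known smoothness $k$ is observed in white noise of variance $1/n$, its value at a point can be estimated with mean squared error of order $n^{-q(k)}$, where
$$q(k)=\frac{2k}{2k+1}.$$
Lepskii (1990) showed that no estimator achieves this for two values of $k$ at once. On the rougher class, $1/n$ must be replaced by $(\ln n)/n$. Brown and Low (1996) traced this loss to a two-point inequality, which turns an unusually small risk at one parameter into a large risk at another.

Much more is now known. Lepski and Spokoiny (1997) and Tsybakov (1998) found exact adaptive constants, and Shihab and Habib (2026) studied the ratio of adaptive to minimax risk over an interval of orders. Cai and Low (2005) showed that the two-point bound is attained, up to constants, for linear functionals over two intersecting convex classes and over many larger families. The inequality was extended to mixtures by Cai and Low (2011) and to other losses by Duchi and Ruan (2018).

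These lower bounds rest on the fact that one number cannot be close to two distant values. In practice, a statistician who is unsure of the smoothness often reports several estimates [see Marron and Chung (2001)]. Suppose that $m$ estimates are reported and only the best is scored. Already for $m=2$ every two-point argument is void, and adaptation over $m$ classes is trivial. We ask what remains of the obstruction when there are more classes than estimates.

The answer is that it never disappears, but each additional estimate takes one more logarithm. Write $\ln_1n=\ln n$ and $\ln_{j+1}n=\ln\ln_jn$. For fixed $m$ and a fixed finite set of more than $m$ orders, the smallest $L$ for which the risks $O((L/n)^{q(k)})$ are simultaneously attainable has order
$$L=\ln_m n .$$
Moreover, a list of variable length which is rate optimal for $m+1$ orders must, along some sequence of functions, have at least $m+1$ entries with probability tending to 1.

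Section 2 gives the inequality behind these statements. Section 3A shows that, up to constants, it is the only obstruction for finitely many convex classes with a common point in Gaussian noise. Section 3B finds all attainable combinations of subpolynomial penalties for finitely many Hölder classes.

Section 4 treats arbitrary sets of orders in a compact subinterval of $(0,\infty)$, and gives exact constants for finite sets and intervals in $(0,1]$. Over such an interval, a second estimate improves the rate, a third improves the constant, and any fixed number of further estimates gives no first-order gain. Section 5 carries the rate results over to regression and density estimation.

The new results concern $m\ge2$. The best-of-$m$ loss has recently been studied from a Bayesian viewpoint by Zlatanov, Gohari, Shahrivari and Rudakov (2026). The preprint *Lower bounds for list estimation* (2026) uses pigeonhole arguments, among others, to bound the local minimax risk in parametric models. To our knowledge, constrained risks and adaptation have not been studied for this loss.

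## 2. A constrained risk inequality for lists.

A *list* $\delta$ is a finite nonempty set of real numbers computed from the data, possibly with independent randomization. It is an *$m$-list* if its size $|\delta|$ never exceeds $m$. Put $\rho(\theta,\delta)=\min_{x\in\delta}|x-\theta|$.

Let $P_0,\dots,P_m$ be distributions with distinct parameter values $\theta_0,\dots,\theta_m$. Let $Q$ be any distribution that is absolutely continuous with respect to each of them. Define
$$R_j=E_j\,\rho^2(\theta_j,\delta),\qquad \Delta_j=\min_{i\ne j}|\theta_i-\theta_j|,\qquad I_j=E_j\Big(\frac{dQ}{dP_j}\Big)^2,$$
and assume that each $I_j$ is finite.

**THEOREM 1.** *For every list,*
$$\sum_{j=0}^m\frac{\sqrt{I_jR_j}}{\Delta_j}\ \ge\ Q(|\delta|\le m).\tag{2.1}$$
*In particular, the sum is at least 1 for an $m$-list.*

PROOF. If $|\delta|\le m$, two of the parameter values, say $\theta_i$ and $\theta_j$, share a nearest entry. Then
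$$\rho(\theta_i,\delta)+\rho(\theta_j,\delta)\ge|\theta_i-\theta_j|\ge\max(\Delta_i,\Delta_j).$$
Hence
$$\sum_{j=0}^m\frac{\rho(\theta_j,\delta)}{\Delta_j}\ge1\qquad\text{whenever }|\delta|\le m.\tag{2.2}$$
Integrate with respect to $Q$. By Cauchy–Schwarz, $E_Q\,\rho(\theta_j,\delta)\le\sqrt{I_jR_j}$. □

For $m=1$ and $Q=P_1$, this reads $\sqrt{R_1}\ge|\theta_1-\theta_0|-\sqrt{I_0R_0}$, which is Theorem 1 of Brown and Low (1996). The direct use of Cauchy–Schwarz follows Duchi and Ruan (2018). As a restriction on the products $I_jR_j$, the bound cannot be improved.

**PROPOSITION 1.** *Let $\theta_0,\dots,\theta_m$ be distinct and let $p_0,\dots,p_m>0$ sum to 1. There is a sequence of experiments, measures $Q$ and $m$-lists along which $\sqrt{I_jR_j}/\Delta_j\to p_j$ for every $j$.*

PROOF. On $\{0,\dots,m\}$ put $Q\{i\}=p_i$, $P_j\{j\}=\varepsilon$, and $P_j\{i\}=(1-\varepsilon)p_i/(1-p_j)$ for $i\ne j$. When $i$ is observed, report all the parameter values except $\theta_i$. Then
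$$R_j=\varepsilon\Delta_j^2,\qquad I_j=\frac{p_j^2}{\varepsilon}+\frac{(1-p_j)^2}{1-\varepsilon}.$$
Let $\varepsilon\to0$. □

## 3. Applications.

### A. Convex classes in Gaussian noise.

Let $\mathcal H$ be a separable real Hilbert space. We observe $Y(u)=\langle f,u\rangle+\xi(u)$ for $u\in\mathcal H$, where $\xi$ is the standard isonormal process. Let $\Phi_1,\dots,\Phi_K$ be convex subsets of $\mathcal H$ with a common point, and let $T$ be a linear functional on their span. The sets need not be nested or symmetric.

Suppose that an $m$-list estimates $Tf$ with risk at most $r_i^2$ on $\Phi_i$ for each $i$. Take $Q$ to be the law of $Y$ when its mean is $y$. Theorem 1 gives
$$\sum_{j=0}^m\frac{r_{i_j}\exp(\|f_j-y\|^2/2)}{\min_{l\ne j}|Tf_l-Tf_j|}\ge1.\tag{3.1}$$
This holds for all $y\in\mathcal H$, all indices $i_0,\dots,i_m$ (repetitions allowed), and all $f_j\in\Phi_{i_j}$ with distinct values $Tf_j$. The converse is true up to a constant.

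**THEOREM 2.** *If $r_1,\dots,r_K>0$ satisfy all the inequalities (3.1), there is a randomized $m$-list with*
$$\sup_{f\in\Phi_i}E_f\,\rho^2(Tf,\delta)\le Cr_i^2,\qquad i=1,\dots,K,$$
*where $C$ depends only on $K$ and $m$.*

We shall attach an interval to each class, wide when the data speak against that class, and show that $m$ points meet all the intervals. The reduction to linear statistics by convexity is in the spirit of Donoho and Liu (1991) and Cai and Low (2005). The additional difficulty is that the relevant statistics depend on all $K$ widths, so choosing the widths could create a selection bias.

PROOF. Translate so that $0$ lies in every $\Phi_i$. Write $\Pi_W$ for orthogonal projection on a finite-dimensional space $W$.

*Step 1: reduction to finitely many directions.* Put $B=2m(m+1)$. Let $f,f'\in\Phi_i$ with $\|f-f'\|<1$. Applying (3.1) to $m+1$ equally spaced points from $f$ to $f'$, with $y=f$, shows that $|Tf-Tf'|\le Br_i$.

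The convex set $\{g\in\Phi_i-\Phi_i:Tg>Br_i\}$ therefore misses the open unit ball. Hence some unit vector $z_i$ has $\langle z_i,g\rangle\ge1$ on this set. If $g$ is in the set, so is $tg$ for $Br_i/Tg<t\le1$, and thus $Tg\le Br_i\langle z_i,g\rangle$. Since $\Phi_i-\Phi_i$ is symmetric,
$$|Tf-Tf'|\le Br_i\big(1+|\langle z_i,f-f'\rangle|\big),\qquad f,f'\in\Phi_i.\tag{3.2}$$

Call the numbers $1,2,4,\dots$ *levels*. For a constant $\kappa\in(0,1]$ to be chosen later, put
$$\lambda_i(D)=(m+1)\kappa^{-1}r_i\exp(9\kappa^2D^2/2).$$
Fix a vector of levels $d=(d_1,\dots,d_K)$ and distinct indices $i_0,\dots,i_m$. Define two convex subsets of $\mathcal H^{m+1}$:

- $\mathcal C$ consists of the tuples with $f_j\in\Phi_{i_j}$ and $Tf_j-Tf_{j-1}>\lambda_{i_j}(d_{i_j})+\lambda_{i_{j-1}}(d_{i_{j-1}})$ for $1\le j\le m$.
- $\mathcal O$ consists of the tuples for which some $y$ has $\|f_j-y\|<3d_{i_j}$ for all $j$.

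These sets are disjoint. Otherwise (3.1), applied to the points $\kappa f_j$ and $\kappa y$, would have every term smaller than $1/(m+1)$. Since $\mathcal O$ is open, some functional $\sum_j\langle u_j,f_j\rangle$ is strictly smaller at each point of $\mathcal O$ than at each point of $\mathcal C$.

Let $V_d$ be spanned by the $z_i$ and by the vectors $u_j$ from all ordered choices of indices. Its dimension is at most $p=K+(m+1)K^{m+1}$. Suppose that $f_i\in\Phi_i$ and $y\in V_d$ satisfy
$$\|\Pi_{V_d}f_i-y\|<3d_i,\qquad i=1,\dots,K.\tag{3.3}$$
Then no $m+1$ of the closed intervals $Tf_i\pm\lambda_i(d_i)$ are pairwise disjoint. Indeed, such intervals would give a tuple in some $\mathcal C$ whose projection lies in the corresponding $\mathcal O$, and projection does not change the separating functional.

It follows that *$m$ points meet all $K$ intervals*. This is the classical greedy argument: select the smallest right endpoint, discard the intervals containing it, and repeat. The intervals whose endpoints are selected are pairwise disjoint.

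*Step 2: choice of the levels.* Apply an orthogonal transformation to $Y$ and $K$ independent noise processes, and rescale. This standard device gives independent observations $Y_s=f+\xi_s$, $s=0,\dots,K$, each with noise variance $K+1$. Put
$$\operatorname{dist}_i(W,Y_s)=\inf_{g\in\Phi_i}\|\Pi_W(Y_s-g)\|.$$

We assign one coordinate of $d$ at each of the stages $s=1,\dots,K$. Indices not yet assigned are called *open*. For a level $D$, let $W_{s,D}$ be the span of all $V_{d'}$ such that $d'$ agrees with the assigned coordinates and its open coordinates are at most $D$. Then $\dim W_{s,2^l}\le p(l+1)^K$. Consider the inequalities
$$\operatorname{dist}_i(W_{s,D},Y_s)\le D,\qquad \operatorname{dist}_i(W_{s,D},Y_0)\le2D.\tag{3.4}$$
Call $D$ *proposed* if the first holds for all open $i$, and *accepted* if both do.

With $D_0=\infty$, let $D_s$ be the minimum of $D_{s-1}$ and the least accepted level. Almost surely $D_1<\infty$, because each distance is at most $\|f\|$ plus the norm of the projected noise, and the dimension grows only as a power of $\ln D$.

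If $D_s>1$, some open index violates (3.4) at level $D_s/2$. Set $d_i=D_s$ for the first such $i$. If $D_s=1$, set $d_i=1$ for the first open $i$.

The second inequality in (3.4) holds at $D=D_s$ for every index open at stage $s$. This is clear if $D_s$ is accepted. Otherwise $D_s=D_{s-1}$ and $W_{s,D_s}\subset W_{s-1,D_{s-1}}$, so it follows by induction.

Because the $D_s$ are nonincreasing, the final vector $d$ has $V_d\subset W_{s,D_s}$ for every $s$. Thus $\operatorname{dist}_i(V_d,Y_0)\le2d_i$ for all $i$. Choose $\hat f_i\in\Phi_i$ satisfying (3.3) with $y=\Pi_{V_d}Y_0$. The choice is measurable if it is made from a countable subset whose projection is dense in that of $\Phi_i$.

Let $\delta$ consist of at most $m$ points meeting all the intervals $T\hat f_i\pm\lambda_i(d_i)$. For $f\in\Phi_i$, (3.2) gives
$$\rho(Tf,\delta)\le\lambda_i(d_i)+Br_i\big(1+3d_i+|\xi_0(z_i)|\big).\tag{3.5}$$

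*Step 3: the level of the true class.* Record the outcome of stage $s$ by the index assigned and a number $\nu$. Here $\nu=0$ if $D_s=D_{s-1}$, and otherwise $\nu$ is the rank of $D_s$ among the proposed levels in increasing order. For any fixed sequence of records of the earlier stages, the spaces $W_{s,D}$ can be computed from $Y_1,\dots,Y_{s-1}$ alone. They are therefore independent of $\xi_0$ and $\xi_s$. If the records do not define these spaces, take them to be $\{0\}$.

Fix $D=2^\tau$. Let $\Omega$ be the event that
$$\|\Pi_{W_{s,D'}}\xi_0\|\le D'/2\quad\text{and}\quad\|\Pi_{W_{s,D'}}\xi_s\|\le D'/2$$
for all stages $s$, all levels $D'\ge D$, and all sequences of earlier records in which every $\nu\le\tau+1$. A chi-square variable with $r$ degrees of freedom exceeds $x$ with probability at most $2^{r/2}e^{-x/4}$. Hence
$$P(\Omega^c)\le2K\{K(\tau+2)\}^K\sum_{l\ge\tau}2^{p(l+1)^K/2}\exp\Big(-\frac{4^l}{16(K+1)}\Big)\le Ce^{-cD^2},$$
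where $C,c>0$ depend only on $K$ and $m$, and not on $\kappa$.

Work on $\Omega$, and suppose that the actual records before stage $s$ have $\nu\le\tau+1$. By the triangle inequality, every proposed level $D'\ge D$ is accepted. There are only $\tau$ levels below $D$, so stage $s$ also has $\nu\le\tau+1$. By induction, the bounds defining $\Omega$ apply to all the spaces actually used.

If $f\in\Phi_i$, the index $i$ then never violates (3.4) at a level $D'\ge D$. Consequently $d_i\le D$ on $\Omega$, and
$$P_f(d_i>D)\le Ce^{-cD^2}.$$
Choose $\kappa$ with $36\kappa^2<c$. Summing over the levels shows that the right side of (3.5) has second moment at most $C'r_i^2$. □

### B. Finitely many Hölder classes in white noise.

We now observe
$$dX_t=f(t)\,dt+n^{-1/2}dW_t,\qquad |t|\le\tfrac12 .\tag{3.6}$$
Fix $M>0$. For $k>0$ and $l=\lceil k\rceil-1$, define
$$\mathscr F(k)=\{f:\ |f^{(l)}(x)-f^{(l)}(y)|\le M|x-y|^{k-l}\text{ for all }x,y\},$$
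$$R_n(k,\delta)=\sup_{f\in\mathscr F(k)}E_f\,\rho^2(f(0),\delta).$$
From now on all orders lie in a fixed interval $[a,b]\subset(0,\infty)$, $m$ is fixed, and $n$ is large. Constants do not depend on $n$. Put $\ell(x)=\max(1,\ln x)$.

**THEOREM 3.** *Fix $k_0>k_1>\dots>k_K$ with $K\ge m$, and let $1\le L_i=L_i(n)=n^{o(1)}$. For each chain $1\le i_1<\dots<i_m\le K$ define*
$$\Gamma_1=\ln n,\qquad\Gamma_{j+1}=\ell(\Gamma_j/L_{i_j}),\quad 1\le j<m.$$
*There exist $m$-lists $\delta_n$ with*
$$R_n(k_i,\delta_n)=O\big((L_i/n)^{q(k_i)}\big),\qquad i=0,\dots,K,\tag{3.7}$$
*if and only if $\Gamma_m=O(L_{i_m})$ for every chain.*

*If $\Gamma_m/L_{i_m}\to\infty$ for some chain, there is a sequence of functions in $\mathscr F(k_{i_m})$ under which $P(|\delta_n|\le m)\to0$ for all lists satisfying (3.7).*

For example, with two estimates and three classes the condition is $\ell\big((\ln n)/L_1\big)=O(L_2)$. With $m$ estimates, the minimax rate can be kept on the $m$ smoothest classes, and the least possible $L_i$ on each remaining class then has order $\ln_mn$.

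PROOF OF NECESSITY. Fix an infinitely differentiable $g$ supported in $[-1,1]$, with $g(0)>0$ and $\int g=0$. Scale it so that $|g|\le1/2$ and its Hölder constant of every order in $(0,b]$ is at most $M/2$. Put
$$g_{k,\gamma}(t)=h^kg(t/h),\qquad h=(\gamma/n)^{1/(2k+1)}.$$
Its Hölder constant of order $k'\le k$ is at most $Mh^{k-k'}/2$, and
$$n\|g_{k,\gamma}\|^2\le\gamma,\qquad g_{k,\gamma}(0)^2=g(0)^2(\gamma/n)^{q(k)}.\tag{3.8}$$

Suppose that $\Gamma_m/L_{i_m}\to\infty$ along a subsequence, and work along it. Relabel the chain as $1,\dots,m$ and write $q_j=q(k_j)$. Working down from $j=m$, we see that $\Gamma_j/L_j\to\infty$ for every $j$. Therefore
$$\Gamma_{j+1}=\ln(\Gamma_j/L_j)=o(\Gamma_j).$$
Choose $c>0$ with $2c<\min(q_0-q_1,q_m)$, and define
$$f_0=0,\qquad f_j=f_{j-1}+g_{k_j,c\Gamma_j},\quad j=1,\dots,m.\tag{3.9}$$
The earlier summands of $f_j$ have Hölder constants of order $k_j$ tending to zero, so $f_j\in\mathscr F(k_j)$.

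The increments $\alpha_j=f_j(0)-f_{j-1}(0)$ are positive and satisfy $\alpha_j=o(\alpha_{j+1})$. For $\theta_j=f_j(0)$ we thus have $\Delta_0=\alpha_1$ and $\Delta_j=\alpha_j$ for $j\ge1$.

Apply Theorem 1 with $Q=P_{f_m}$. Then $I_m=1$, and for $j<m$,
$$I_j=\exp(n\|f_m-f_j\|^2)\le\exp(2c\Gamma_{j+1}).$$
By (3.7) and (3.8),
$$\frac{I_0R_0}{\Delta_0^2}\le n^{2c-q_0+q_1+o(1)},\qquad \frac{I_jR_j}{\Delta_j^2}\le C\Big(\frac{L_j}{\Gamma_j}\Big)^{q_j-2c},\quad 1\le j\le m.$$
Every term tends to zero, so $P_{f_m}(|\delta_n|\le m)\to0$. This proves necessity and the last assertion of the theorem. □

For the upper bounds we run $m$ adaptive estimators with different thresholds. Each is a variant of the rules of Lepskii (1990) and Goldenshluger and Nemirovski (1997). When one entry is misled by noise, the preceding entry limits the loss. Its threshold therefore needs to be only logarithmic in the penalty paid by the preceding entry.

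For $1\le s\le m$ and $0\le j\le N$, suppose we have thresholds $\Lambda_{sj}\ge1$ and estimators
$$U_{sj}=\theta+\beta_{sj}+\sigma_{sj}Z_{sj}.$$
Here the $\sigma_{sj}\le1$ are known, and the $Z_{sj}$ are standard normal with any joint law. Define $\delta_s$ by starting at $U_{s0}$ and moving, for $j=1,\dots,N$ in turn, to the nearest point of the interval $U_{sj}\pm\sigma_{sj}\sqrt{\Lambda_{sj}}$. Let $\delta=\{\delta_1,\dots,\delta_m\}$.

**LEMMA 1.** *Suppose that, for some index $i$ and numbers $w_s\le1$,*
$$|\beta_{si}|+\sigma_{si}\sqrt{\Lambda_{si}}\le w_s,\qquad|\beta_{sj}|\le w_s\quad(j>i)\tag{3.10}$$
*for every $s$. Put $p_s=\sum_{j>i}e^{-\Lambda_{sj}/2}$. Then for $0<\eta\le1$,*
$$E\rho^2(\theta,\delta)\le w_m^2\big(1+\Lambda_{mi}^{-1/2}\big)^2+C_\eta\sum_{s<m}w_s^2\,p_{s+1}^{1/(1+\eta)}+C\sqrt{(N+1)p_1}.\tag{3.11}$$

PROOF. At step $i$, the current point is within $\zeta_s=w_s(1+|Z_{si}|/\sqrt{\Lambda_{si}})$ of $\theta$. Moving a point $x$ to the nearest point of an interval $J$ leaves it within $\max\{|x-\theta|,\operatorname{dist}(\theta,J)\}$ of $\theta$. Hence
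$$|\delta_s-\theta|\le\zeta_s+\max_{j>i}\big(|Z_{sj}|-\sqrt{\Lambda_{sj}}\big)_+ .$$
Let $A_s$ be the event that the last term is positive, so that $P(A_s)\le p_s$. By considering the largest $s$, if any, for which $A_s$ does not occur, we obtain
$$\rho^2(\theta,\delta)\le\zeta_m^2+\sum_{s<m}\zeta_s^2\,1_{A_{s+1}}+(\delta_1-\theta)^2\,1_{A_1}.$$
Apply Hölder's inequality to the middle terms. For the last term use Cauchy–Schwarz and $E(\delta_1-\theta)^4\le C(N+1)$. □

PROOF OF SUFFICIENCY IN THEOREM 3. Let $\varphi$ be a bounded kernel on $[-1,1]$ with integral 1 whose moments of orders $1,\dots,\lceil b\rceil$ vanish. Take
$$U_{sj}=\int h_{sj}^{-1}\varphi(t/h_{sj})\,dX_t,\qquad h_{sj}=(\Lambda_{sj}/n)^{1/(2k_j+1)}.\tag{3.12}$$
Then $\sigma_{sj}\sqrt{\Lambda_{sj}}=\|\varphi\|h_{sj}^{k_j}$. By Taylor's theorem, $|\beta_{sj}|\le Ch_{sj}^k$ for $f\in\mathscr F(k)$. If the bandwidths decrease in $j$ and $k\ge k_i$, it follows that (3.10) holds with
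$$w_s^2=C(\Lambda_{si}/n)^{q(k_i)}.\tag{3.13}$$

Put $G_{s0}=1$, and for $i\ge1$ put
$$G_{1i}=\ln n,\qquad G_{s+1,i}=\max_{j<i}\ell(G_{sj}/L_j).$$
By induction, $G_{si}$ is either 1 or the value of $\Gamma_s$ for a chain of length $s$ ending at $i$. The hypothesis therefore gives $G_{mi}=O(L_i)$.

Take $N=K$ and $\Lambda_{si}=6G_{si}$. Since $1\le G_{si}\le\ln n$, the bandwidths decrease in $j$ for large $n$. For $f\in\mathscr F(k_i)$,
$$p_1\le Kn^{-3},\qquad p_{s+1}\le K\min(1,L_i/G_{si})^3.$$
With $\eta=1$, every term of (3.11) is $O((L_i/n)^{q(k_i)})$. □

## 4. Adaptation.

Let the order range over an arbitrary nonempty set $S\subset[a,b]$. Let $N_n$ be the largest number of points of $S$ at mutual distances at least $1/\ln n$. All infima in this section are over $m$-lists in the model (3.6).

**THEOREM 4.** *Put $L=1$ if $S$ has at most $m$ points, and*
$$L=\ln_mn+\ln N_n$$
*otherwise. Then, as $n\to\infty$,*
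$$\inf_\delta\sup_{k\in S}\,(n/L)^{q(k)}R_n(k,\delta)\asymp1.$$

The term $\ln N_n$ is a multiplicity cost, like the $\ln\ln n$ in adaptive testing [Spokoiny (1996), Armstrong (2015)]. Its lower bound uses a counting argument familiar from list decoding [Shannon, Gallager and Berlekamp (1967)].

**LEMMA 2.** *Let $P_1,\dots,P_N\ll P_*$, let $J_1,\dots,J_N$ be disjoint intervals, and let $x>0$. For every $m$-list there is a $j$ with*
$$P_j(\delta\text{ meets }J_j)\le P_j(dP_j/dP_*>x)+xm/N.$$

PROOF. The list meets at most $m$ intervals, so $P_*(\delta\text{ meets }J_j)\le m/N$ for some $j$. Split this event according to whether $dP_j/dP_*>x$. □

PROOF OF THEOREM 4. If $S$ has at most $m$ points, report one kernel estimator for each. The matching lower bound is Theorem 1 with $f_j=(j/m)g_{k,1}$ and $Q=P_{f_0}$. Assume from now on that $S$ has more than $m$ points.

*Upper bound.* Starting at $a$, divide the line into half-open cells of length $1/\ln n$. Let $k_0>\dots>k_N$ be the left endpoints of the cells that meet $S$. Then $N+1\le2N_n=O(\ln n)$. Replacing $k$ by the left endpoint of its cell changes $(L/n)^{q(k)}$ by a bounded factor.

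Use (3.12) with $\Lambda_{si}=6(\ln_sn+\ln N_n)$. Then
$$p_1\le2N_n^{-2}n^{-3},\qquad p_{s+1}\le2N_n^{-2}(\ln_sn)^{-3},$$
so $\Lambda_{si}\sqrt{p_{s+1}}$ is bounded. The upper bound follows from (3.11) with $\eta=1$ and (3.13).

*Lower bound.* Suppose that $\sup_k(n/\ln_mn)^{q(k)}R_n(k,\delta_n)\to0$ along a subsequence. For any $m+1$ fixed points of $S$, (3.7) then holds along it with all $L_i$ equal to some $L'$, where $1\le L'=o(\ln_mn)$. For this choice $\Gamma_j\sim\ln_jn$, so $\Gamma_m/L'\to\infty$. This contradicts the necessity proof of Theorem 3, and gives the lower bound at those $n$ where $\ln N_n\le\ln_mn$.

At the remaining $n$, $N_n$ is large. Fix a large integer $A$, and choose $N\ge N_n/A$ points of $S$ at mutual distances at least $A/\ln n$. Put $\gamma=\ln(N/8m)$. For these points, the heights $\alpha_k=g_{k,\gamma}(0)$ differ by factors of at least 3, so the intervals $(\alpha_k/2,3\alpha_k/2)$ are disjoint.

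Apply Lemma 2 to the functions $g_{k,\gamma}$, with $P_*$ the law under $f=0$ and $x=N/4m$. The likelihood ratios have second moment at most $e^\gamma$ under $P_*$, so $P_j(dP_j/dP_*>x)\le e^\gamma/x=1/2$. For some $k$, the list therefore misses its interval with probability at least $1/4$, and
$$R_n(k,\delta)\ge\frac{g(0)^2}{16}\Big(\frac{\ln(N/8m)}{n}\Big)^{q(k)}.\tag{4.1}$$
At these $n$ we have $\ln(N/8m)\asymp L$. □

REMARK. Inequality (4.1) does not require $m$ to be fixed. Over a nondegenerate interval of orders, it shows that no list with $o(\ln n)$ entries attains the rates $n^{-q(k)}$ uniformly. One kernel estimator per cell attains them with $O(\ln n)$ entries.

For orders at most 1 the constants can be found exactly. Put
$$v(k)=\frac{4k^2}{(k+1)(2k+1)},\qquad\psi_n(k,\Lambda)=M^{2/(2k+1)}\Big(\frac{\Lambda}{v(k)\,n}\Big)^{q(k)}.$$

**THEOREM 5.** *Let $S\subset(0,1]$, and suppose that one of the following holds:*

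(i) *$S=\{k_0>\dots>k_K\}$, $K\ge m\ge2$ and $\Lambda_n=2q(k_{m-1})\ln_mn$;*

(ii) *$S=[a,b]$ with $a<b$, $m=2$ and $\Lambda_n=2(1+q(b))\ln\ln n$;*

(iii) *$S=[a,b]$ with $a<b$, $m\ge3$ and $\Lambda_n=2\ln\ln n$.*

*Then*
$$\lim_{n\to\infty}\ \inf_\delta\ \sup_{k\in S}\frac{R_n(k,\delta)}{\psi_n(k,\Lambda_n)}=1.\tag{4.2}$$

PROOF. We use the extremal functions of optimal recovery [Donoho (1994)] and truncated likelihood ratios, as in the work of Lepski and Spokoiny (1997) on a single estimate. Let
$$u_{k,\Lambda}(t)=M(h^k-|t|^k)_+,\qquad h=\Big(\frac{\Lambda}{nM^2v(k)}\Big)^{1/(2k+1)}.$$
Then $u_{k,\Lambda}\in\mathscr F(k)$, $n\|u_{k,\Lambda}\|^2=\Lambda$ and $u_{k,\Lambda}(0)^2=\psi_n(k,\Lambda)$. Differentiation shows that for some $c_0>0$, uniformly in $k\in[a,1]$ and $1\le\Lambda\le6\ln n$,
$$\frac{\partial\ln h}{\partial k}\ge c_0\ln n,\qquad\frac{\partial\ln u_{k,\Lambda}(0)}{\partial k}\le-c_0\ln n.\tag{4.3}$$
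Fix $\eta\in(0,1)$, which will tend to zero at the end.

*Upper bounds.* For $u=u_{k,\Lambda}$, use the estimator $\int u\,dX/\int u$. Its standard deviation $\sigma$ and its bias $\beta$ on $\mathscr F(k)$ satisfy
$$\sigma\sqrt\Lambda=\frac{\|u\|^2}{\int u},\qquad|\beta|\le\frac{\int M|t|^ku(t)\,dt}{\int u}=Mh^k-\frac{\|u\|^2}{\int u}.$$
Any such estimator with a smaller bandwidth has bias at most $Mh^k$ on $\mathscr F(k)$. In the constructions below the bandwidths decrease with the order, by (4.3) or because the orders are fixed and distinct. Thus Lemma 1 applies on $\mathscr F(k_i)$ with $w_s^2=\psi_n(k_i,\Lambda_{si})$.

In case (i), take $\Lambda_{si}=1$ for $i<s$. For $i\ge s$, take $\Lambda_{si}=6\ln_sn$ if $s<m$, and $\Lambda_{mi}=(1+\eta)\Lambda_n$. The terms of (3.11) with $s>i$ are $O(n^{-q(k_i)})$. For $s\le i$, only the large thresholds enter $p_{s+1}$, and
$$p_{s+1}\le K(\ln_sn)^{-3}\quad\text{if }s<m-1,\qquad p_{s+1}\le K(\ln_{m-1}n)^{-(1+\eta)q(k_{m-1})}\quad\text{if }s=m-1.$$
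In the second case $i\ge m-1$, so $q(k_i)\le q(k_{m-1})$. Also $p_1\le Kn^{-3}$. Hence all terms of (3.11) except the first are $O(n^{-q(k_i)})$.

In cases (ii) and (iii), round $k$ down to a grid of mesh $1/(\ln n\,\ln\ln n)$ starting at $a$. This enlarges $\mathscr F(k)$ and changes $\psi_n$ by a factor $1+o(1)$. The grid has $(\ln n)^{1+o(1)}$ points. Use two entries in case (ii) and three in case (iii). Give the last entry the threshold $(1+\eta)\Lambda_n$, and each earlier entry $s$ the threshold $6\ln_sn$. Then $p_1\le n^{-3+o(1)}$. In case (ii),
$$p_2\le(\ln n)^{-(1+\eta)q(b)},$$
and in case (iii),
$$p_2\le(\ln n)^{-2+o(1)},\qquad p_3\le(\ln n)^{-\eta+o(1)}.$$
Again all terms of (3.11) except the first are $O(n^{-q(k_i)})$, uniformly in $i$. In all three cases the upper limit in (4.2) is therefore at most $1+\eta$.

*Lower bounds.* Put
$$u_k=(1-\eta)u_{k,\Lambda_n},\qquad\gamma=(1-\eta)^2\Lambda_n,\qquad x=e^{(1-\eta)\Lambda_n/2}.$$
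For any $f$, the variable $\ln(dP_{f+u_k}/dP_f)$ is $N(\gamma/2,\gamma)$ under $P_{f+u_k}$. Hence the event
$$B_k=\{dP_{f+u_k}/dP_f\le x\}$$
has probability $\pi_n\to1$ under $P_{f+u_k}$, where $\pi_n$ does not depend on $k$ or $f$.

In case (i), let $S_n=\{k_m\}$ and $N=1$. Otherwise let $S_n$ be a grid in $[a,(a+b)/2]$ with spacing $\ln\ln n/\ln n$, so that $N=|S_n|=(\ln n)^{1-o(1)}$. By (4.3), the widths of distinct $u_k$ differ by factors of at least $(\ln n)^{c_0}$, and so do their heights. If two of them have widths $h'<h$, then
$$n\langle u_k,u_{k'}\rangle\le2nh'u_k(0)u_{k'}(0)\le C\Lambda_n\sqrt{h'/h}=o(1).\tag{4.4}$$

In case (iii), take $f=0$ and apply Lemma 2 to the disjoint intervals $(\eta u_k(0),2u_k(0))$. Since $x/N\to0$, some $k\in S_n$ has
$$R_n(k,\delta)\ge(1-o(1))(1-\eta)^4\psi_n(k,\Lambda_n).$$

In cases (i) and (ii), it suffices to consider lists for which the supremum in (4.2) stays bounded. In case (ii), set $k_0=b$ and choose $k_1\in((a+b)/2,b)$ with
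$$q(k_1)>(1-\eta)(1+q(b))-1.\tag{4.5}$$
Define $f_0,\dots,f_{m-1}$ by (3.9), with $\Gamma_j=\ln_jn$ and $2c<\min(q_0-q_1,q_{m-1})$. Then $f_{m-1}+u_k\in\mathscr F(k)$ for all $k\in S_n$. Let $Q_k$ be the law under this function conditioned on $B_k$, with $f=f_{m-1}$. Let $Q$ be the average of the $Q_k$.

Use (2.2) with $\theta_j=f_j(0)$ for $j<m$ and $\theta_m=f_{m-1}(0)+u_k(0)$. The numbers $\Delta_0,\dots,\Delta_{m-1}$ do not depend on $k$, and $\Delta_m=u_k(0)$. Integrating against $Q_k$ and averaging over $k$ gives
$$1\le\sum_{j<m}\frac{\sqrt{I_jR_j}}{\Delta_j}+\max_{k\in S_n}\frac{\sqrt{R_n(k,\delta)/\pi_n}}{u_k(0)},\tag{4.6}$$
where the $I_j$ are computed for $Q$. The assumed risk bounds give
$$R_0/\Delta_0^2\le n^{q_1-q_0+o(1)},\qquad R_j/\Delta_j^2\le(\ln_jn)^{-q_j+o(1)},\quad1\le j<m.$$

For $j<m-1$, convexity yields
$$I_j\le\pi_n^{-2}\max_k\exp(n\|f_{m-1}+u_k-f_j\|^2)\le2\exp(2c\ln_{j+1}n),$$
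so these terms of (4.6) tend to zero.

For $j=m-1$, expand the square in the definition of $I_{m-1}$. Each truncated likelihood ratio has second moment at most $x$, and each cross moment is at most $\exp(n\langle u_k,u_{k'}\rangle)$. By (4.4), $I_{m-1}=O(1+x/N)$. In case (i), $x=(\ln_{m-1}n)^{(1-\eta)q_{m-1}}$. In case (ii), $x/N=(\ln n)^{(1-\eta)(1+q(b))-1+o(1)}$, and (4.5) applies. In both cases this term also tends to zero.

By (4.6), the lower limit in (4.2) is at least $(1-\eta)^2$. Letting $\eta\to0$ completes the proof. □

## 5. Nonparametric regression and density estimation.

Consider the regression model
$$y_i=f(t_i)+e_i,\qquad t_i=-\tfrac12+i/n,\quad i=1,\dots,n,$$
with independent standard normal errors. Consider also the model of $n$ independent observations from a density $f\in\mathscr F(k)$ on $[-1/2,1/2]$. *Theorems 3 and 4 hold in both models.* We do not claim the constants of Theorem 5 for them.

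The lower bounds used the model only through the estimate
$$E_f(dP_{f'}/dP_f)^2\le\exp(\|f-f'\|_n^2),$$
for a seminorm satisfying $\|g_{k,\gamma}\|_n^2\le\gamma$. In regression this holds with $\|f\|_n^2=\sum_if(t_i)^2$, since
$$\|g_{k,\gamma}\|_n^2\le(2nh+1)h^{2k}/4\le\gamma.$$
For densities, add 1 to every function used. Since $\int g=0$, the results are densities bounded below by $1/2$ for large $n$. Therefore
$$E_f\Big(\frac{dP_{f'}}{dP_f}\Big)^2=\Big(1+\int\frac{(f-f')^2}{f}\Big)^n\le\exp(2n\|f-f'\|^2).$$
We may take $\|f\|_n^2=2n\|f\|^2$, because $\int g^2\le1/2$.

For the upper bounds in regression, replace (3.12) by the local polynomial estimator of degree $\lceil b\rceil$ with the uniform kernel. For large $nh$, its weights reproduce polynomials of that degree, vanish outside $[-h,h]$ and are bounded by $C/(nh)$ [Tsybakov (2009), Section 1.6]. The estimator is thus normal, with standard deviation at most $C/\sqrt{nh}$ and bias at most $Ch^k$. These bounds give (3.13), and the rest of the argument is unchanged.

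For densities, use $U=(nh)^{-1}\sum_i\varphi(X_i/h)$, which has the same bias as (3.12). The densities are uniformly bounded on $[-1/4,1/4]$. To see this, compare $f(t)$ with its kernel average at bandwidth $1/4$, which is at most $4\|\varphi\|_\infty$.

Put $\sigma=A/\sqrt{nh}$ and $Z=(U-EU)/\sigma$. For a sufficiently large constant $A$, Bernstein's inequality gives
$$P(|Z|>z)\le2\exp\{-\min(z^2,z\sqrt{nh})\}.$$
The thresholds used for Theorems 3 and 4 satisfy $6\le\Lambda=O(\ln n)$, while $nh\ge n^{q(a)}$. Hence $P(|Z|>\sqrt\Lambda)\le e^{-\Lambda/2}$, and every moment of $Z$ is uniformly bounded. With these two facts, the proof of Lemma 1 gives (3.11) with a constant factor in its first term. The upper bounds follow as before.
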